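\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finding all well-conditioned solutions beyond the Gauss-Newton ball under an analytic majorant condition in the unfolding norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local theory gives a radius $\rho$ within which the Gauss-Newton method converges to a solution of a least squares problem with $m$ residuals and $n$ unknowns. We study what can be done from a distance $R\ge\rho$. The function is analytic on a ball of radius $12R$, and the majorant condition at the solution is imposed on the spectral norms of the unfolded derivatives. The residual may be nonzero, subject to the usual smallness condition. We prove that at most $(n+1)^{O(\omega)}$ solutions with given majorant data lie within distance $R$. A randomized algorithm finds a starting point for each of them with $m(n+1)^{O(\omega)}$ real operations and evaluations of partial derivatives. For a fixed margin in the residual condition, $\omega$ is of order $(R/\rho)^2$ times the logarithm of a normalized size of the function. For zeros of polynomial systems of fixed degree, the exponent depends on $R/\rho$ alone, so the ball can be enlarged by any fixed factor in polynomial time. The exponent is optimal up to the logarithm, and the result is false for the usual norm of multilinear maps.
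\end{abstract}

\section{Introduction}\label{sec:int}
Consider the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min\ \tfrac12\|F(x)\|^2,
\end{equation}
where $F$ maps an open subset of $\R^n$ to $\R^m$ and $m\ge n$. The Gauss-Newton method for \eqref{eq:p} repeats the step
\[
x^+=x-\left[F'(x)^\top F'(x)\right]^{-1}F'(x)^\top F(x).
\]
Its local theory gives a radius $\rho$ such that the method converges to a solution $x_*$ from every point of $B(x_*,\rho)$. It also gives a ball of comparable size in which a zero of $F$ is unique.

After the work of Smale \cite{S86} and Wang \cite{W00} on Newton's method, such radii were obtained by Dedieu and Shub \cite{DS00}, Chen and Li \cite{CL05} and, under a majorant condition, by Ferreira, Gon\c calves and Oliveira \cite{FGO}; see also \cite{ACG}. For zero residual these radii are optimal. This leaves two questions when the available point is, say, at distance $100\rho$ from $x_*$. How many equally well-conditioned solutions can be that close, and can they be found efficiently? A covering argument answers both with a bound exponential in $n$.

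The global results known to us either keep this exponential dependence or need assumptions of another kind. Grid methods cost a power of the condition number with exponent proportional to $n$ \cite{CKMW}. B\'ezout's bound and its coarse version for analytic maps \cite{BPPSS} are also exponential. The algorithms for Smale's 17th problem find one zero of a random system \cite{L17,MS24}. Johnston, Lovitz and Vijayaraghavan \cite{JLV} find all the points of suitable generic linear sections of a variety in polynomial time. Closest to our goal, Ma, Shi and Steurer \cite[Theorem 1.8]{MSS} find all solutions of a polynomial system when a low degree sum-of-squares proof certifies that there are few of them.

In this paper we show that, for analytic $F$, the hypotheses of the local theorem of \cite{FGO} already force the solutions to be few and make them computable, provided that derivatives are measured by the spectral norm of their unfoldings. The number of solutions within distance $R$, and the cost of finding a starting point for each, are at most
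\[
(n+1)^{O((R/\rho)^2\log\Gamma)}\qquad\text{and}\qquad m\,(n+1)^{O((R/\rho)^2\log\Gamma)}.
\]
Here $\Gamma$ is a normalized size of $F$ on a ball of radius $12R$, and the margin in the residual condition is fixed. The algorithm is randomized, uses higher derivatives and works in real arithmetic. No genericity or certificate is assumed. The Jacobian may lose rank in the ball, and the other stationary points may be degenerate or form continua. We also prove that the factor $(R/\rho)^2$ is necessary. So is the change of norm: with the usual one, $n^{\Omega(\log n)}$ solutions can lie within distance $5\rho$.

The proof replaces $x$ by the gradient operator. Since $F(\nabla)e^{\ip{x}{z}}=F(x)e^{\ip xz}$, solutions should correspond to eigenvectors of $F(\nabla)^*F(\nabla)$. We show that the majorant inequalities survive this substitution with no loss depending on $n$, and then locate the solutions by a product of random matrices. Several ingredients are borrowed. The matrix of $F(\nabla)$ is a Macaulay matrix, as in eigenvalue methods for polynomial systems \cite{St04}, and we use Bargmann's inner product \cite{B61}. The study of one solution is inspired by the spectral theory of mean-field Bose gases \cite{LNSS} and uses the exponential weights of Combines and Thomas \cite{CT73}. Contracting with a Gaussian vector that is favourable with small probability is an idea from tensor decomposition \cite{BKS,MSS}. Our random iteration is modelled on homodyne measurement \cite{WM}.

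Section \ref{sec:int.1} collects notation and basic facts, and Section \ref{sec:main} states the main theorem. Section \ref{sec:maj} treats the majorant function and Section \ref{sec:rel} relates it to $F(\nabla)$. The algorithm is in Section \ref{sec:half}, the lower bounds are in Section \ref{sec:opt}, and the proof is completed in Section \ref{sec:proof}. Two special cases follow in Section \ref{sec:sc}.

\subsection{Notation and auxiliary results}\label{sec:int.1}
We write $B(a,t)$ and $B[a,t]$ for open and closed Euclidean balls. Matrices carry the spectral norm. The \emph{unfolding norm} $|Q|$ of a $k$-linear map $Q:(\R^n)^k\to\R^m$ is the spectral norm of its $m\times n^k$ matrix of coefficients. It lies between the usual multilinear norm and the Frobenius norm, and equals the former for $k\le1$. For $G$ analytic at $y$, put
\[
\widehat G_y(t):=\sum_{k\ge0}\frac{|G^{(k)}(y)|}{k!}\,t^k .
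\]
Fixing one argument of $Q$ at $h$ gives a map of unfolding norm at most $|Q|\|h\|$. Hence, if $G$ is the sum of its Taylor series at $y$, re-expansion and the binomial formula give
\begin{equation}\label{eq:shift}
\widehat G_{y'}(t)\le\widehat G_y(t+\|y'-y\|).
\end{equation}

An \emph{operation} is an elementary operation on real numbers, a uniform or Gaussian random draw, or the evaluation of one partial derivative, of any order, of one component of $F$. Diagonalizing a symmetric $D\times D$ matrix is charged $D^3$ operations; see Remark \ref{rem:eig}.

Let $\cE$ be the real linear span of the functions $p(z)e^{\ip vz}$, where $p$ is a polynomial in $z\in\R^n$ and $v\in\R^n$. In terms of Taylor coefficients at $0$, its inner product is
\[
\Big\langle\sum_\alpha a_\alpha z^\alpha,\sum_\alpha b_\alpha z^\alpha\Big\rangle:=\sum_\alpha\alpha!\,a_\alpha b_\alpha .
\]
For tuples of functions, the inner products of the entries are added. The adjoint of $\partial_i$ is multiplication by $z_i$. We write $\phi_i$ for the homogeneous part of degree $i$ of $\phi$, $\cP_j$ for the polynomials of degree at most $j$, and $\Pi_j$ for the orthogonal projector onto $\cP_j$. The operator $N:=\sum_iz_i\partial_i$ multiplies $\phi_i$ by $i$. The tuple of all $n^k$ derivatives of order $k$ is $\nabla^k\phi$. From $\|\nabla\phi\|^2=\ip\phi{N\phi}$, induction gives
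\begin{equation}\label{eq:fall}
\|\nabla^k\phi\|^2=\sum_i i(i-1)\cdots(i-k+1)\|\phi_i\|^2 .
\end{equation}
Finally, let $G(y+\nabla)\phi:=\sum_kG^{(k)}(y)\nabla^k\phi/k!$. This is a finite sum if $G$ or $\phi$ is a polynomial.

\begin{lemma}\label{l:norm}
For a $k$-linear map $Q$ we have $\|Q\nabla^k\phi\|\le|Q|\,\|\nabla^k\phi\|$. The operator $G(y+\nabla):\cP_j\to\cP_j^m$ has norm at most $\widehat G_y(\sqrt j)$. If $G$ is a polynomial, the same bound holds for the map $\zeta\mapsto\Pi_j\,G(y+z)^\top\zeta$ on $\cE^m$.
\end{lemma}
\begin{proof}
For the first claim, apply the matrix of $Q$ to each Taylor coefficient of $\nabla^k\phi$. The second then follows from \eqref{eq:fall}. The last map is the adjoint of $G(y+\nabla)\Pi_j$.
\end{proof}

\begin{lemma}\label{l:U}
For $w\in\R^n$, the formula $(U\phi)(z):=e^{\ip wz-\|w\|^2/2}\phi(z-w)$ defines a bijective isometry of $\cE$, and
\begin{equation}\label{eq:U}
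\partial_iU=U(\partial_i+w_i),\qquad z_iU=U(z_i+w_i).
\end{equation}
If $\phi\in\cP_\ell$ and $T\ge\ell+4(\sqrt\ell+\|w\|)^2$, then $\|(I-\Pi_T)U\phi\|\le2^{-\ell}\|\phi\|$.
\end{lemma}
\begin{proof}
The isometry is classical \cite{B61}, and \eqref{eq:U} is immediate. The map $\nabla+w:\cP_\ell\to\cP_\ell^n$ has norm at most $\sqrt\ell+\|w\|$. So \eqref{eq:fall} and \eqref{eq:U} give
\[
(T-\ell)^{\ell/2}\|(I-\Pi_T)U\phi\|\le\|\nabla^\ell U\phi\|\le(\sqrt\ell+\|w\|)^\ell\|\phi\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:gauss}
Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. If $\mathbb P$ is a standard Gaussian measure and $\widetilde{\mathbb P}$ is its translate by $a$, then $\mathbb P(\mathcal A)\ge e^{-\|a\|^2}\widetilde{\mathbb P}(\mathcal A)^2$ for every event $\mathcal A$.
\end{proposition}
\begin{proof}
The first inequality holds for each coordinate, and the triangle inequality in $L^2$ extends it to $\sum_iX_i^2$. The second is the Cauchy-Schwarz inequality, since $d\widetilde{\mathbb P}/d\mathbb P$ has second moment $e^{\|a\|^2}$ under $\mathbb P$.
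\end{proof}

\section{Analysis beyond the convergence ball}\label{sec:main}
We state the main theorem first. Its proof has three steps: we attach to each solution an approximate eigenvector of a computable matrix, we use this matrix to halve the distance to the solution, and we repeat the halving until the local theory applies.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ for which the following holds. Let $x_0\in\R^n$, $R>0$ and $m\ge n$. Let $F:B(x_0,12R)\to\R^m$ be the sum of its Taylor series at $x_0$, with $\widehat F_{x_0}(12R)\le\Lambda<\infty$. Let $c\ge0$, $\beta>0$, and let $f(t)=-t+\sum_{k\ge2}f_kt^k$ have a positive radius of convergence. Assume that
\begin{itemize}
\item[{\bf h1)}] $f_2>0$ and $f_k\ge0$ for all $k\ge3$;
\item[{\bf h2)}] $\theta:=1-\sqrt2\,c\,\beta^2f''(0)>0$.
\end{itemize}
With $t$ ranging over the open interval of convergence, define
\[
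\rho:=\sup\left\{t>0:\ \beta[tf'(t)-f(t)]+\sqrt2c\beta^2[f'(t)+1]<t\,[1-\beta(f'(t)+1)]\right\}.
\]
Suppose that $R\ge\rho$, and set
\[
\Gamma:=2+\frac{\beta\Lambda}{\theta\rho},\qquad \omega:=\frac1{\sqrt\theta}\left(\frac R\rho\right)^2\log\Gamma .
\]
Let $\cS$ be the set of all $x_*\in B[x_0,R]$ such that $F'(x_*)^\top F(x_*)=0$ and
\begin{equation}\label{eq:S}
\|F(x_*)\|\le c,\qquad \sigma_{\min}(F'(x_*))\ge1/\beta,\qquad |F^{(k)}(x_*)|\le f^{(k)}(0)\quad(k\ge2).
\end{equation}
Then:
\begin{itemize}
\item[{\bf i)}] $\cS$ has at most $(n+1)^{C\omega}$ elements;
\item[{\bf ii)}] given $x_0,R,\Lambda,\beta,\theta,\rho$, a randomized algorithm computes in $m(n+1)^{C\omega}$ operations a list of points which, with probability at least $0.99$, meets all the balls $B(x_*,\rho/2)$, $x_*\in\cS$;
\item[{\bf iii)}] started in such a ball, the Gauss-Newton method is well defined and converges to $x_*$, and each step satisfies $\|x^+-x_*\|\le(1-\theta/2)\|x-x_*\|$.
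\end{itemize}
\end{theorem}

\begin{remark}
Condition {\bf h2} and the radius $\rho$ are the residual condition and the radius of \cite[Theorem 7]{FGO}, and item {\bf iii} is due to its authors. The new statements are {\bf i} and {\bf ii}. For bounded $R/\rho$, $1/\theta$ and $\Gamma$ they are polynomial bounds. The constant $C$ in our proof is very large, and we make no claim of practical efficiency.
\end{remark}

\begin{remark}
For many functions the customary estimates of the derivatives are valid in the unfolding norm. If $F(x)=A_0x-b+A_1\sigma(A_2x)$, with $\sigma$ acting on each coordinate, then $|F^{(k)}(x)|\le\|A_1\|\|A_2\|^k\max_i|\sigma^{(k)}((A_2x)_i)|$ for $k\ge2$. Any estimate obtained through Frobenius norms is also valid. On the other hand, the second derivative of $\|x\|^2$ has usual norm $2$ and unfolding norm $2\sqrt n$.
\end{remark}

The hypotheses of Theorem \ref{th:main} are in force in Sections \ref{sec:maj}--\ref{sec:half}, where we also assume that $\cS\neq\emptyset$.

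\subsection{The majorant function}\label{sec:maj}
Put $g(t):=f(t)+t$ and
\[
q(t):=\beta\left[2g'(t)-g(t)/t\right]+\sqrt2c\beta^2g'(t)/t .
\]
This is a nonconstant power series with nonnegative coefficients, and $q(0)=1-\theta$. The inequality defining $\rho$ says that $q(t)<1$. Hence $0<\rho<\infty$, and by convexity
\begin{equation}\label{eq:q}
q(t)\le1-\theta/2,\qquad 0\le t\le\rho/2 .
\end{equation}

\begin{proposition}\label{pr:local}
Item {\bf iii} of Theorem \ref{th:main} holds. In particular, the balls $B(x_*,\rho/2)$, $x_*\in\cS$, are pairwise disjoint.
\end{proposition}
\begin{proof}
Let $0<t=\|x-x_*\|<\rho$ and $\tau\in[0,1]$. Expanding $F'$ at $x_*$ and using \eqref{eq:S}, we get
\[
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le\sum_{k\ge2}kf_k(1-\tau^{k-1})t^{k-1}=f'(t)-f'(\tau t).
\]
Under this majorant condition, \cite[Lemma 15]{FGO} states that $x^+$ is well defined and
\[
\|x^+-x_*\|\le\frac{\beta[tf'(t)-f(t)]+\sqrt2c\beta^2[f'(t)+1]}{1-\beta[f'(t)+1]}=\frac{q(t)-\beta g'(t)}{1-\beta g'(t)}\,t\le q(t)\,t .
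\]
Its proof uses that $x_*$ solves \eqref{eq:p} only through $F'(x_*)^\top F(x_*)=0$. The bound increases with $c$ and $\beta$, so these may be upper bounds as in \eqref{eq:S}. Now apply \eqref{eq:q}.
\end{proof}

Let $C_0\ge100$ be an absolute constant, to be fixed below, and define
\[
\ell:=\lceil C_0\theta^{-1/2}\log\Gamma\rceil,\qquad\lambda:=e^{\sqrt\theta/4}\le2,\qquad\eta:=\lambda^{-\ell},\qquad\delta:=\sqrt\eta .
\]
Note that $\ell\ge40$ and $2^{-\ell}\le\eta\le\Gamma^{-C_0/4}$. With $\epsilon:=\rho/(8\sqrt\ell)$, replace $F(x)$, $g(t)$, $c$, $\Lambda$ by $\beta/\epsilon$ times $F(\epsilon x)$, $g(\epsilon t)$, $c$, $\Lambda$, and divide $x_0$, $R$, $\rho$ by $\epsilon$. This does not change $\theta$, $\Gamma$ or $R/\rho$. So we may assume that
\begin{equation}\label{eq:normal}
\beta=1,\qquad\rho=8\sqrt\ell .
\end{equation}

We write $O^*(t)$ for a number or vector of norm at most $(\Gamma\ell)^{C'}t$, where $C'$ is an absolute constant independent of $C_0$. For $x_*\in\cS$, \eqref{eq:shift} gives $\Lambda\ge\widehat F_{x_*}(11R)\ge11R$. Therefore $1/\theta\le\Gamma$ and $R\le\Lambda\le8\Gamma\sqrt\ell$, so $1/\theta$, $R$ and $\Lambda$ are $O^*(1)$. Also $\ell\le C_0\Gamma^2$. It follows that, for fixed $\alpha>0$, a quantity $O^*(\eta^\alpha)$ is bounded by $(C_0\Gamma^3)^{C'}\Gamma^{-\alpha C_0/4}$, which tends to zero as $C_0\to\infty$, uniformly in $\Gamma\ge2$. Finitely many such quantities will have to be smaller than absolute constants, and we fix $C_0$ so that they are.

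\subsection{Relationship of the majorant function with the operator $F(\nabla)$}\label{sec:rel}
Given $y\in B[x_0,2R]$ and $s\in[\rho/2,R]$, define
\begin{equation}\label{eq:H}
T:=\lceil7s^2\rceil,\qquad D:=\dim\cP_T\le(n+1)^T,\qquad H:=F(y+\nabla)^*F(y+\nabla)\ \text{ on }\cP_T .
\end{equation}
The symmetric matrix $H$ is computed from the derivatives of $F$ at $y$ of order at most $T$.

For the analysis, fix $x_*\in\cS$ with $\|x_*-y\|\le s$. Translate coordinates so that $y=0$, write $w:=x_*$, and let $U$ be as in Lemma \ref{l:U}. By \eqref{eq:normal} and \eqref{eq:shift},
\begin{equation}\label{eq:sizes}
s\ge4\sqrt\ell,\qquad\ell+4(\sqrt\ell+s)^2\le T\le8s^2,\qquad\widehat F_w(9s)\le\widehat F_0(10s)\le\Lambda .
\end{equation}
On the smaller space $\cP_\ell$ consider
\[
\Phi_\mu:=F(w+\mu\nabla),\qquad H_*:=\Phi_1^*\Phi_1 .
\]
For a polynomial $\phi$ put $\|\phi\|_\lambda:=\|\lambda^N\phi\|\ge\|\phi\|$. Since $\Phi_1\mu^N=\mu^N\Phi_\mu$, we have
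\begin{equation}\label{eq:conj}
\lambda^NH_*\lambda^{-N}=\Phi_\lambda^*\Phi_{1/\lambda}.
\end{equation}
The next lemma is the operator form of the majorant estimate.

\begin{lemma}\label{l:coer}
If $\phi\in\cP_\ell$ and $\phi(0)=0$, then $\ip{\Phi_\lambda\phi}{\Phi_{1/\lambda}\phi}\ge(\|F(w)\|^2+\theta/4)\|\phi\|^2$.
\end{lemma}
\begin{proof}
Let $r=F(w)$, $A=F'(w)$ and $Q_k=F^{(k)}(w)/k!$. Then $\Phi_\mu\phi=r\phi+\mu A\nabla\phi+E_\mu\phi$, where $E_\mu=\sum_{k\ge2}\mu^kQ_k\nabla^k$. Since $A^\top r=0$,
\begin{multline}\label{eq:expand}
\ip{\Phi_\lambda\phi}{\Phi_{1/\lambda}\phi}-\|r\|^2\|\phi\|^2=\ip{r\phi}{(E_\lambda+E_{1/\lambda})\phi}\\
+\ip{A\nabla\phi+\lambda^{-1}E_\lambda\phi}{A\nabla\phi+\lambda E_{1/\lambda}\phi}.
\end{multline}
Put $t=\rho/2$, $a=g(t)/t$ and $b=2\sqrt2c\,g(t)/t^2$. From $g'(t)\ge2g(t)/t$ and \eqref{eq:q} we get $3a+b\le1-\theta/2$. For $\mu=\lambda^{\pm1}$ we have $\mu\sqrt\ell\le t$, so Lemma \ref{l:norm} and \eqref{eq:fall} give
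\[
\|\mu^{-1}E_\mu\phi\|\le\sum_{k\ge2}f_k(\mu\sqrt\ell)^{k-1}\|\nabla\phi\|\le a\|\nabla\phi\| .
\]
As $\|A\nabla\phi\|\ge\|\nabla\phi\|$ and $a<1$, the last term of \eqref{eq:expand} is at least $(1-2a-a^2)\|\nabla\phi\|^2\ge(1-3a)\|\nabla\phi\|^2$.

For $i\ge1$, $k\ge2$ and $i+k\le\ell$ we have $(i+1)\cdots(i+k)\le2i\,\ell^{k-2}(i+k)$. Since $\phi_0=0$,
\[
|\ip{r\phi}{Q_k\nabla^k\phi}|\le cf_k\ell^{(k-2)/2}\sum_{i\ge1}\sqrt{2i}\,\|\phi_i\|\sqrt{i+k}\,\|\phi_{i+k}\|\le\sqrt2cf_k\ell^{(k-2)/2}\|\nabla\phi\|^2 .
\]
Summing over $k$ gives $|\ip{r\phi}{E_\mu\phi}|\le\frac12\mu^2b\|\nabla\phi\|^2$. Moreover $\frac12(\lambda^2+\lambda^{-2})=\cosh(\sqrt\theta/2)\le1+\theta/4$. Hence the right side of \eqref{eq:expand} is at least
\[
(1-3a-b-\theta/4)\|\nabla\phi\|^2\ge\tfrac\theta4\|\nabla\phi\|^2\ge\tfrac\theta4\|\phi\|^2.\qedhere
\]
\end{proof}

Let $e_*$ be the smallest eigenvalue of $H_*$, and let $\psi$ be a unit eigenvector for it.

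\begin{lemma}\label{l:ground}
We have $\|\psi\|_\lambda=O^*(1)$. Every $\xi\in\cP_\ell$ can be written as
\[
\xi=\ip\psi\xi\psi+(H_*-e_*)\phi,\qquad\phi\in\cP_\ell,\quad\|\phi\|_\lambda=O^*(\|\xi\|_\lambda).
\]
\end{lemma}
\begin{proof}
Testing $H_*$ on the constant polynomial gives $0\le e_*\le\|F(w)\|^2$. Apply Lemma \ref{l:coer} to $\lambda^N\phi$, and use \eqref{eq:conj} and the Cauchy-Schwarz inequality. This yields
\begin{equation}\label{eq:res}
\|\phi\|_\lambda\le\frac4\theta\|(H_*-e_*)\phi\|_\lambda\qquad\text{whenever }\phi\in\cP_\ell,\ \phi(0)=0 .
\end{equation}
By \eqref{eq:conj}, \eqref{eq:sizes} and Lemma \ref{l:norm}, $\|(H_*-e_*)1\|_\lambda\le2\Lambda^2$. Taking $\phi=\psi-\psi(0)$ in \eqref{eq:res} we obtain $\|\psi\|_\lambda\le1+8\Lambda^2/\theta$.

By \eqref{eq:res}, $H_*-e_*$ maps the hyperplane $\{\phi(0)=0\}$ injectively into the hyperplane $\psi^\perp$, hence onto it. The preimage of $\xi-\ip\psi\xi\psi$ has the required bound, again by \eqref{eq:res}.
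\end{proof}

The matrix $H_*$ depends on the unknown solution, so we now pass to $H$. For an eigenvalue $e'$ of $H$, let $P$ be the orthogonal projector of $\cE$ onto the span of the eigenvectors of $H$ with eigenvalues in $[e'-\delta,e'+\delta]$.

\begin{lemma}\label{l:proj}
For at least one eigenvalue $e'$ of $H$, the range of $P$ contains a unit vector $v=U\psi+O^*(\delta)$ such that
\begin{equation}\label{eq:rank1}
PU\xi=\ip\psi\xi v+O^*(\delta\|\xi\|_\lambda)\qquad\text{for every polynomial }\xi .
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:inter}
H\Pi_TU\phi=\Pi_TUH_*\phi+O^*(\eta\|\phi\|_\lambda),\qquad\phi\in\cP_\ell .
\end{equation}
Let $G$ be the Taylor polynomial of $F$ of degree $T$ at $0$. Then $\widehat G_w(9s)\le\widehat G_0(10s)\le\Lambda$. Define the differential operators $\cD=G(z)^\top G(\nabla)$ and $\cD_w=G(w+z)^\top G(w+\nabla)$. We have $H=\Pi_T\cD$ on $\cP_T$, and $\cD U=U\cD_w$ by \eqref{eq:U}. Thus $H\Pi_TU\phi-\Pi_TUH_*\phi$ equals
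\[
-\Pi_T\cD(I-\Pi_T)U\phi+\Pi_TU(I-\Pi_\ell)\cD_w\phi+\Pi_TU(\Pi_\ell\cD_w-H_*)\phi .
\]
We bound the three terms with Lemma \ref{l:norm}, noting that $\lambda\sqrt{2T}\le8s$.

First, $\Pi_T\cD=\Pi_T\cD\Pi_{2T}$ has norm at most $\Lambda^2$. By Lemma \ref{l:U}, the first term has norm at most $\Lambda^2\eta\|\phi\|$.

Second, $\lambda^N\cD_w\phi=G(w+\lambda z)^\top G(w+\lambda^{-1}\nabla)\lambda^N\phi$ belongs to $\cP_{2T}$ and has norm at most $\Lambda^2\|\phi\|_\lambda$. Every polynomial $\xi$ satisfies
\begin{equation}\label{eq:tail}
\|(I-\Pi_\ell)\xi\|\le\eta\|\xi\|_\lambda ,
\end{equation}
so the second term has norm at most $\Lambda^2\eta\|\phi\|_\lambda$.

Third, $\Pi_\ell\cD_w=G(w+\nabla)^*G(w+\nabla)$ on $\cP_\ell$. On that space, by \eqref{eq:shift},
\[
\|\Phi_1-G(w+\nabla)\|\le\widehat{(F-G)}_0(2s)\le2^{-T}\widehat F_0(4s)\le\eta\Lambda .
\]
So the third term has norm at most $2\Lambda^2\eta\|\phi\|$, and \eqref{eq:inter} follows.

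By \eqref{eq:inter}, $(H-e_*)\Pi_TU\psi=O^*(\eta)$, while $\|\Pi_TU\psi-U\psi\|\le\eta$. Hence $H$ has an eigenvalue $e'$ with $|e'-e_*|=O^*(\eta)\le\delta/2$. For this choice, the eigenvalues kept by $P$ are within $2\delta$ of $e_*$, and the others are at distance at least $\delta/2$ from $e_*$. The latter fact gives $PU\psi=U\psi+O^*(\eta/\delta)=U\psi+O^*(\delta)$. Let $v$ be the normalization of $PU\psi$.

For $\xi\in\cP_\ell$, take $\phi$ from Lemma \ref{l:ground}. By \eqref{eq:inter},
\[
PU\xi-\ip\psi\xi PU\psi=P(H-e_*)\Pi_TU\phi+O^*(\eta\|\phi\|_\lambda)=O^*(\delta\|\xi\|_\lambda).
\]
This proves \eqref{eq:rank1} on $\cP_\ell$, and \eqref{eq:tail} extends it to all polynomials.
\end{proof}

\begin{remark}\label{rem:eig}
Only the symmetry of $H$ and \eqref{eq:inter} are used, here and below. So $H$ may be replaced by any symmetric matrix within distance $\eta$ of it, and an approximate diagonalization is enough.
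\end{remark}

\subsection{Halving the distance to a solution}\label{sec:half}
The range of $P$ may have large dimension, so $v$ cannot be read off from it. We use the following procedure, which does not involve $x_*$.

\medskip
\noindent{\bf Procedure Halve$(y,s)$.}
\begin{enumerate}
\item Form the matrix $H$ of \eqref{eq:H}. Choose one of its $D$ eigenvalues uniformly as $e'$, and form $P$.
\item Let $J_0=\lceil1000\log D\rceil$ and choose $J$ uniformly in $\{0,\dots,J_0-1\}$. Draw independent standard Gaussian vectors $\chi_0$ in the range of $P$ and $u_1,\dots,u_{J_0}$ in $\R^n$. Compute
\[
\chi_j=P\Big(40s^2-N+\frac s2\,u_j^\top\nabla\Big)\chi_{j-1},\qquad j=1,\dots,J_0 .
\]
\item Return $y+\|\chi_J\|^{-2}\big(\ip{\chi_J}{\partial_i\chi_J}\big)_{i=1}^n$, or return $y$ if $\chi_J=0$.
\end{enumerate}

We keep the setting of Section \ref{sec:rel} and suppose that $e'$ is as in Lemma \ref{l:proj}. We first study the iteration with each $u_j$ replaced by $4w/s$. Define
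\[
Z:=N-2w^\top\nabla+\|w\|^2,\qquad L:=40s^2+\|w\|^2,\qquad\tau:=s^2/L\in[1/41,1/40].
\]
Up to the factor $L$, the iteration is then given by $M:=P(I-Z/L)$, acting on the range of $P$. We measure how far $\chi$ is from representing $w$ by
\[
\Delta(\chi):=\ip\chi{Z\chi}=\|(\nabla-w)\chi\|^2=\|\nabla U^{-1}\chi\|^2 .
\]

\begin{lemma}\label{l:mean}
For $\chi$ in the range of $P$ and $j\ge0$,
\begin{equation}\label{eq:mean}
\|M\chi\|^2\le\Big(1+\frac1L\Big)\|\chi\|^2-\frac{\Delta(\chi)}L,\qquad\qquad\|M^jv\|^2\ge\Big(1-\frac\tau{160}\Big)^j .
\end{equation}
\end{lemma}
\begin{proof}
Write $Z=(z-2w)^\top(\nabla-w)+w^\top(z-w)$. The relation $\partial_iz_i=z_i\partial_i+1$ gives
\[
\|w^\top(z-w)\chi\|^2=\|w^\top(\nabla-w)\chi\|^2+\|w\|^2\|\chi\|^2 .
\]
Since $Z\chi=\Pi_TZ\chi$, Lemma \ref{l:norm} yields
\[
\|Z\chi\|\le(\sqrt T+3s)\sqrt{\Delta(\chi)}+s\|\chi\|\le6s\sqrt{\Delta(\chi)}+s\|\chi\| .
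\]
Hence $\|Z\chi\|^2\le L(\Delta(\chi)+\|\chi\|^2)$. Expanding $\|(I-Z/L)\chi\|^2$ gives the first inequality.

For the second, put $h=\ell/L\le\tau/16$. We begin by showing that $v$ is almost an eigenvector of both $M$ and $M^*$. By \eqref{eq:U},
\[
ZU=U\big(N+w^\top(z-\nabla)\big),\qquad Z^*U=U\big(N-w^\top(z-\nabla)\big).
\]
The polynomials $\xi^\pm=(N\pm w^\top(z-\nabla))\psi$ satisfy $\|\xi^\pm\|_\lambda=O^*(1)$, by Lemmas \ref{l:norm} and \ref{l:ground}. As $w^\top(z-\nabla)$ is skew-symmetric, $\ip\psi{\xi^\pm}=\ip\psi{N\psi}=:\nu$. Jensen's inequality gives $\lambda^\nu\le\|\psi\|_\lambda=O^*(1)\le\eta^{-1/50}$, so $\nu\le\ell/50$. The operators $PZ=PZ\Pi_{T+1}$ and $PZ^*=PZ^*\Pi_T$ have norm $O^*(1)$. Hence Lemma \ref{l:proj} shows that $PZv$ and $PZ^*v$ are both $\nu v+O^*(\delta)$. Since $1/h=O^*(1)$, we conclude that
\begin{equation}\label{eq:almost}
\|Mv-(1-\nu/L)v\|\le\frac h{100},\qquad\|M^*v-(1-\nu/L)v\|\le\frac h{100},\qquad\frac\nu L\le\frac h{50}.
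\end{equation}

Next let $\chi'$ be a unit vector in the range of $P$, orthogonal to $v$. For $\xi$ of degree at most $\ell/4$ we have $\|\xi\|_\lambda\le\eta^{-1/4}\|\xi\|$, so \eqref{eq:rank1} gives
\[
\ip{U^{-1}\chi'}\xi=\ip{\chi'}{PU\xi}=O^*(\eta^{1/4}\|\xi\|).
\]
Thus the part of $U^{-1}\chi'$ of degree at most $\ell/4$ has squared norm at most $1/10$. Therefore $\Delta(\chi')\ge9\ell/40\ge\ell/5+1$. The first inequality of the lemma gives $\|M\chi'\|^2\le1-h/5$, and so $\|M\chi'\|\le1-h/10$.

Finally, consider the cone of vectors $\chi=\alpha v+\chi'$ in the range of $P$ with $\chi'\perp v$ and $\|\chi'\|\le\alpha$. For such $\chi$, \eqref{eq:almost} gives
\[
\ip v{M\chi}=\ip{M^*v}\chi\ge(1-h/50-\sqrt2h/100)\alpha\ge(1-h/25)\alpha .
\]
The part of $M\chi$ orthogonal to $v$ has norm at most $(h/100+1-h/10)\alpha\le(1-h/25)\alpha$. So $M$ preserves the cone, and $\|M^jv\|^2\ge(1-h/25)^{2j}\ge(1-h/10)^j\ge(1-\tau/160)^j$.
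\end{proof}

\begin{lemma}\label{l:halve}
There is an absolute constant $C_1$ such that Halve$(y,s)$ uses at most $m(n+1)^{C_1s^2}$ operations and, for each $x_*\in\cS\cap B[y,s]$, returns a point of $B(x_*,s/2)$ with probability at least $(n+1)^{-C_1s^2}$.
\end{lemma}
\begin{proof}
The procedure forms the $mD\times D$ matrix of $F(y+\nabla)$ and then does linear algebra in dimension $D$. Since $2\le D\le(n+1)^{8s^2}$, the cost bound follows.

Condition on $e'$ being as in Lemma \ref{l:proj}, which has probability at least $1/D$. Divide $\chi_j$ by $L^j$; this does not affect the output. Let $\widetilde{\mathbb P}$ be the law under which $u_j=4w/s+u_j'$, with $u_j'$ independent standard Gaussian vectors and $\chi_0$ as before. Then
\[
\chi_j=M\chi_{j-1}+\frac s{2L}P\,(u_j')^\top\nabla\chi_{j-1}.
\]
Given the past, the last term is a centered Gaussian vector. Its second moment is at most $s^2T\|\chi_{j-1}\|^2/(4L^2)\le\tau\|\chi_{j-1}\|^2/20$. Also $1/L\le\tau/80$, because $s^2\ge80$. By \eqref{eq:mean},
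\begin{equation}\label{eq:step}
\widetilde{\mathbb E}\big[\|\chi_j\|^2\,\big|\,\chi_{j-1}\big]\le\Big(1+\frac\tau{16}\Big)\|\chi_{j-1}\|^2-\frac{\Delta(\chi_{j-1})}L .
\end{equation}
Let $a_j=\widetilde{\mathbb E}\|\chi_j\|^2$, so that $a_0\le D$. Since $\widetilde{\mathbb E}[\chi_j\,|\,\chi_0]=M^j\chi_0$, we have
\begin{equation}\label{eq:low}
a_j\ge\widetilde{\mathbb E}\|M^j\chi_0\|^2\ge\|M^jv\|^2\ge(1-\tau/160)^j .
\end{equation}

We claim that $\widetilde{\mathbb E}\Delta(\chi_j)\le s^2a_j/8$ for some $j<J_0$. Otherwise \eqref{eq:step} gives $a_{J_0}\le D(1-\tau/16)^{J_0}$. This contradicts \eqref{eq:low}, because
\[
\frac{1-\tau/160}{1-\tau/16}\ge1+\frac{9\tau}{160}>e^{1/1000}.
\]

Fix such a $j$, and let $\mathcal A$ be the event $\Delta(\chi_j)<s^2\|\chi_j\|^2/4$. Its complement contributes at most $4s^{-2}\widetilde{\mathbb E}\Delta(\chi_j)\le a_j/2$ to $a_j$. By the Cauchy-Schwarz inequality, $a_j^2/4\le\widetilde{\mathbb P}(\mathcal A)\,\widetilde{\mathbb E}\|\chi_j\|^4$. Proposition \ref{pr:gauss}, applied conditionally at each step together with \eqref{eq:step}, gives $\widetilde{\mathbb E}\|\chi_j\|^4\le3D^24^j$. Since $a_j\ge2^{-j}$,
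\[
\widetilde{\mathbb P}(\mathcal A)\ge\frac{16^{-j}}{12D^2}.
\]
The event $\mathcal A$ depends only on $\chi_0,u_1,\dots,u_j$, and each $u_i$ was translated by a vector of norm at most $4$. By Proposition \ref{pr:gauss} and $j\le1000\log D$, its true probability is at least $e^{-16j}\widetilde{\mathbb P}(\mathcal A)^2\ge D^{-O(1)}$.

With probability $1/J_0$, independently, we have $J=j$. If in addition $\mathcal A$ occurs, then $\chi_j\ne0$ and the distance from the output to $w$ is
\[
\frac{\big\|\big(\ip{\chi_j}{(\partial_i-w_i)\chi_j}\big)_{i=1}^n\big\|}{\|\chi_j\|^2}\le\frac{\sqrt{\Delta(\chi_j)}}{\|\chi_j\|}<\frac s2 .
\]
The product of the three probabilities is at least $D^{-O(1)}$.
\end{proof}

\subsection{Optimality of the exponent and necessity of the norm}\label{sec:opt}
The counting statements in this section are unconditional, and they also bound from below the length of any list as in item {\bf ii}. The statements on finding a single solution concern Turing machines. They assume the randomized Exponential Time Hypothesis (ETH), under which 3-SAT formulas with $p$ variables and clauses cannot be decided in randomized time $2^{o(p)}$ \cite{IPZ}.

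\begin{proposition}\label{pr:exp}
For $1\le k\le\sqrt n$ there is a quadratic $F$ satisfying the hypotheses of Theorem \ref{th:main} with $(R/\rho)^2=9k$ and $\omega=O(k\log2k)$, for which $\cS$ has at least $n^{k/2}$ elements. Under ETH, no algorithm finds in time $n^{o(k)}$ a point within $\rho/2$ of $\cS$ for all rational quadratic systems with these parameters, $m=O(n^2)$ and $\cS\ne\emptyset$.
\end{proposition}
\begin{proof}
Given a graph on $\{1,\dots,n\}$, let the components of $F$ be $x_i^2-x_i$ for each vertex, $x_ix_j$ for each non-edge, and $(\sum_ix_i-k)/n$. The zeros are the indicator vectors of the $k$-cliques, and $\sigma_{\min}(F')\ge1$ at each of them. The rows of the matrix of $F''$ are orthogonal and have norm at most $2$. Take $x_0=0$, $R=\sqrt k$, $c=0$, $\beta=1$ and $f(t)=t^2-t$. Then $\rho=1/3$, we may take $\Lambda=O(k)$, and $\cS$ is the set of zeros.

The complete graph gives $\binom nk\ge n^{k/2}$ zeros. Rounding a point within $1/6$ of a zero yields a clique, and under ETH a $k$-clique cannot be found in time $n^{o(k)}$ \cite{CHKX}.
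\end{proof}

The next example is built from a test for bilinearity, in the spirit of \cite{BLR}. Lower bounds of the type $n^{\log n}$ for tensor optimization go back to \cite{HM}.

\begin{proposition}\label{pr:norm}
Let $n=4^k$, $K=\sqrt{21}$, $\beta=1/\sqrt2$ and $\rho=2/(3\beta K)>1/5$. There is a quadratic $F$ on $\R^n$ such that $F'$ is $K$-Lipschitz, every zero $x_*$ satisfies $\|x_*\|=1<5\rho$ and $\sigma_{\min}(F'(x_*))\ge1/\beta$, and there are at least $n^{(\log_2n)/4}$ zeros. Under ETH, no algorithm finds in time $n^{o(\log n)}$ a point within $\rho/2$ of a zero for all solvable rational quadratic systems of polynomial size with the first two properties.
\end{proposition}
\begin{proof}
Index the unknowns by pairs $a,b\in\mathbb F_2^k$. The components of $F$ are
\[
x_{a,b}\,x_{a',b'}-x_{a+a',b}\,x_{a',b+b'},\qquad\|x\|^2-1,\qquad\tfrac12(x_{a,b}^2-4^{-k}),
\]
for all $a,b,a',b'$. The first group is $(I-\pi)(x\otimes x)$ for a permutation matrix $\pi$. The second derivatives of the three groups have usual norms at most $4$, $2$ and $1$, so $F'$ is $\sqrt{21}$-Lipschitz. Each of the $2^{k^2}$ matrices $S\in\mathbb F_2^{k\times k}$ gives a zero $x_{a,b}=2^{-k}(-1)^{a^\top Sb}$.

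Let $x$ be any zero, so that $|x_{a,b}|=2^{-k}$. Write a vector $h$ as $h_{a,b}=x_{a,b}\varphi(a,b)$. With $\mathbb E$ the average over all indices, $\|h\|^2=\mathbb E\varphi^2$ and
\[
\|F'(x)h\|^2\ge\mathbb E\big[\varphi(a,b)+\varphi(a',b')-\varphi(a+a',b)-\varphi(a',b+b')\big]^2+4(\mathbb E\varphi)^2 .
\]
Expand $\varphi$ in the characters $(-1)^{p^\top a+q^\top b}$. In the bracket, the character $(p,q)$ produces the frequencies $(p,q,0,0)$, $(0,0,p,q)$, $(p,q,p,0)$, $(0,q,p,q)$, with signs $+,+,-,-$. Different characters produce disjoint sets of frequencies. If $p$ and $q$ are both nonzero, the four frequencies are distinct. If exactly one is zero, two cancel and two distinct ones remain. Parseval's identity gives $\|F'(x)h\|^2\ge2\|h\|^2$.

Now take an instance of 1-in-3-SAT with at most $k^2$ variables. Represent each variable by the sign of one coordinate $x_{e_i,e_j}$, where the $e_i$ are the basis vectors and negative means true. Each clause becomes a linear equation: a signed sum of three coordinates equals $2^{-k}$. Appending these equations preserves the bounds $K$ and $\beta$. Since $S$ is arbitrary, the new system has a zero if the instance is satisfiable, and every zero encodes a satisfying assignment.

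From a point within $\rho/2$ of a zero, each Gauss-Newton step at least halves the error \cite[Section 3.1]{FGO}. So $O(k)$ steps, rounded to $O(k)$ digits, reveal all the signs. Time $n^{o(\log n)}=2^{o(k^2)}$ would thus contradict ETH, because 3-SAT reduces to 1-in-3-SAT with linear growth in size \cite{Sch}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
Rescale as in \eqref{eq:normal}. Set $y_0=x_0$ and $s_i=2^{-i}R$. As long as $s_i\ge\rho/2$ and $y_i\in B[x_0,2R]$, let $y_{i+1}$ be the output of Halve$(y_i,s_i)$. Return the last point computed. By \eqref{eq:normal},
\[
\sum_is_i^2\le\frac43R^2=\frac{256}3\,\ell\left(\frac R\rho\right)^2=O(\omega).
\]
Hence this run uses $m(n+1)^{O(\omega)}$ operations, whether or not $\cS$ is empty.

Let $x_*\in\cS$. If $\|y_i-x_*\|\le s_i$, then $y_i\in B[x_0,2R]$. Applying Lemma \ref{l:halve} at each stage, we see that the run ends in $B(x_*,\rho/2)$ with probability at least $p:=(n+1)^{-C_2\omega}$, where $C_2$ is an absolute constant. The run does not depend on $x_*$, and by Proposition \ref{pr:local} these events are disjoint for distinct $x_*$. Therefore $\cS$ has at most $1/p$ elements, which is item {\bf i}.

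Make $\lceil p^{-1}\log(100/p)\rceil$ independent runs. A given ball is missed with probability at most $p/100$, so all are met with probability at least $0.99$. This is item {\bf ii}. Item {\bf iii} is Proposition \ref{pr:local}.
\end{proof}

\section{Special cases}\label{sec:sc}
We now apply Theorem \ref{th:main} to polynomial functions with the two classical majorants, those of Lipschitz and of Smale. In the second case the dependence on the size of $F$ disappears.

\subsection{Quadratic functions under the Lipschitz condition}
\begin{theorem}\label{th:lip}
Let $F:\R^n\to\R^m$, $m\ge n$, be quadratic, and let $K>0$ satisfy $|F''|\le K$. Let $x_0\in\R^n$, $c\ge0$ and $\beta>0$, and suppose that
\[
\theta:=1-\sqrt2c\beta^2K>0,\qquad R\ge\rho:=\frac{2\theta}{3\beta K}.
\]
Let $\cS$ be the set of stationary points $x_*$ of \eqref{eq:p} in $B[x_0,R]$ with $\|F(x_*)\|\le c$ and $\sigma_{\min}(F'(x_*))\ge1/\beta$. Then items {\bf i}--{\bf iii} of Theorem \ref{th:main} hold, for an absolute constant $C$, with
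\[
\omega=\frac1{\sqrt\theta}\left(\frac R\rho\right)^2\log\frac{2R\,(1+\beta\|F'(x_0)\|)}{\theta\rho}.
\]
\end{theorem}
\begin{proof}
The function $f(t)=Kt^2/2-t$ satisfies {\bf h1} and {\bf h2} and gives the stated $\rho$. If $\cS\ne\emptyset$, then $\|F(x_0)\|\le c+R\|F'(x_0)\|+KR^2/2$. So we may take $\Lambda=c+13R\|F'(x_0)\|+73KR^2$. Then
\[
\beta\Lambda/\rho\le2/\theta+13(R/\rho)\beta\|F'(x_0)\|+49(R/\rho)^2,
\]
and the result follows from Theorem \ref{th:main}.
\end{proof}

\subsection{Polynomial systems under Smale's condition}
For the zeros in the next theorem, the local theory gives the convergence radius $(5-\sqrt{17})/(4\gamma)$. When the degree is fixed, the theorem reaches any fixed multiple of this radius in polynomial time.

\begin{theorem}\label{th:smale}
Let $F:\R^n\to\R^m$, $m\ge n$, be a polynomial map of degree $d\ge2$, given by its coefficients. Let $x_0\in\R^n$, $\beta,\gamma>0$ and $R\ge1/\gamma$. Let $\cS$ be the set of zeros $x_*\in B[x_0,R]$ of $F$ such that
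\[
\sigma_{\min}(F'(x_*))\ge1/\beta,\qquad\beta\,|F^{(k)}(x_*)|\le k!\,\gamma^{k-1}\quad(k\ge2).
\]
Put $\omega:=d\,(\gamma R)^2\log(2\gamma R)$. Then, for an absolute constant $C$, the set $\cS$ has at most $(n+1)^{C\omega}$ elements. A randomized algorithm computes in $m^3(n+1)^{C\omega}$ operations a list which, with probability at least $0.99$, contains for every $x_*\in\cS$ a point from which the Gauss-Newton method converges to $x_*$.
\end{theorem}
\begin{proof}
After translation and scaling, $x_0=0$, $\beta=\gamma=1$ and $R\ge1$. We scale down the large part of the affine terms of $F$. Define
\[
\Theta:=2(13R)^d,\qquad Y:=[\,F(0)\ \ F'(0)\,]\in\R^{m\times(n+1)},\qquad W:=\Big(I+\frac{YY^\top}{4\Theta^2}\Big)^{-1/2}.
\]
Then $\|W\|\le1$ and $\|WY\|\le2\Theta$. Solving a linear least squares problem shows that
\begin{equation}\label{eq:ridge}
\|Wb\|^2=\min_{p\in\R^{n+1}}\left(\|b-Yp\|^2+4\Theta^2\|p\|^2\right),\qquad b\in\R^m .
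\end{equation}

Let $x_*\in\cS$ and write $F(x)=A(x-x_*)+E(x)$ with $A=F'(x_*)$. By \eqref{eq:shift},
\[
\widehat E_0(12R)\le\widehat E_{x_*}(13R)\le\sum_{k=2}^d(13R)^k\le\Theta .
\]
Since $F$ and $E$ have the same derivatives of order at least two, it follows that
\[
\widehat{(WF)}_0(12R)\le2\Theta(1+12R)+\Theta\le27R\Theta .
\]
Moreover $Y=A[\,-x_*\ \ I\,]+[\,E(0)\ \ E'(0)\,]$, and both bracketed matrices have norm at most $\Theta$. So $\|Ah-Yp\|\ge\|h\|-2\Theta\|p\|$ for all $h$ and $p$. By \eqref{eq:ridge} and the Cauchy-Schwarz inequality, $\|WAh\|\ge\|h\|/\sqrt2$.

Thus every $x_*\in\cS$ satisfies \eqref{eq:S} for $WF$, with $c=0$, $\beta=\sqrt2$ and $f(t)=-t+t^2/(1-t)$. The corresponding $\rho$ is an absolute constant smaller than $1$. With $\Lambda=27R\Theta$ we have $\log\Gamma=O(d\log2R)$. Theorem \ref{th:main} gives the bound on $\cS$ and a list meeting each ball $B(x_*,\rho/2)$. Forming $WF$ costs $m^3(n+1)^{O(d)}$ operations, and evaluating one of its partial derivatives costs $(n+1)^{O(d)}$.

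Finally, the radius associated with $F$ itself, for which $\beta=1$, is larger than $\rho$. By the estimate in the proof of Proposition \ref{pr:local}, the Gauss-Newton method for $F$ converges to $x_*$ from $B(x_*,\rho/2)$.
\end{proof}

\begin{remark}
For $d=2$, Theorem \ref{th:smale} and Proposition \ref{pr:exp} place the best exponent between constant multiples of $(\gamma R)^2$ and $(\gamma R)^2\log(2\gamma R)$. We do not know whether the logarithm or the randomization can be removed. We have not analyzed the algorithm in finite precision.
\end{remark}

\end{document}
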